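# Statistical limits from two replicas: a sharp converse to the second moment method and the status of the spectral replica formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayes-optimal inference of a signal in gaussian noise, for any prior with finite second moment and in any dimension. For every real $u>0$ we compare the free entropy $F$ with $\Phi_u$, the normalized logarithm of the $u$-th moment of the partition function after an optimal reweighting of the prior. We prove
$$F(\lambda)\le\Phi_u(\lambda)\le F((1+u)\lambda)/(1+u),$$
where $\lambda$ is the signal-to-noise ratio, and both bounds are sharp. It follows that two samples of the prior locate the weak recovery threshold within a factor $2$. We also prove a converse to the second moment method: contiguity at $\lambda$ forces a bounded second moment at $\lambda/2$ after conditioning the prior, and $2$ is optimal. A version with a weaker constant holds for memoryless channels with bounded likelihood ratios. For linear-rank dictionary learning, the spectral replica formula of Barbier and Macris is always a lower bound on the mutual information, and it can be asymptotically exact only when that information is sub-extensive.

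## I. Introduction

A signal $S\in\mathbb R^d$, drawn from a known prior $P$, is observed as
$$Y=\sqrt\lambda\,S+G, \tag{1}$$
with $G$ standard gaussian. Matrix denoising, dictionary learning, and the spiked matrix and tensor models all take this form. Their statistical limits are encoded in a quenched free entropy, which is usually hard to compute. The overlap $\langle S,S'\rangle$ of two independent samples of the prior is a much simpler object. We ask: *"how much does this overlap know about the mutual information?"* and *"when the second moment $\mathbb E e^{\lambda\langle S,S'\rangle}$ blows up, must inference be close to possible?"*

Barbier and Macris [1] proposed a strong answer for dictionary learning at linear rank. Their spectral replica ansatz decouples the pairs of replicas and gives the free entropy as $\frac12\ln\mathbb E e^{\lambda\langle S,S'\rangle}$. They conjectured this to be asymptotically exact and checked it in a case where the mutual information vanishes. The formula has remained hard to evaluate [2].

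The same quantity underlies the second moment method [3–7]. If it stays bounded, possibly after conditioning the prior, then $Y$ cannot be reliably distinguished from noise. This argument works in one direction only, and matching tests are found model by model.

The main contribution of this paper is a two-sided comparison that needs no structure on the prior.

- For priors with finite second moment, using $u$ replicas, with a weight that keeps each replica typical, amounts to multiplying $\lambda$ by a factor between $1$ and $1+u$ (Result 1).
- Two replicas therefore give the Bayes-optimal overlap up to constants, and the recovery threshold up to a factor $2$ (Result 2).
- If the second moment diverges at $\mu$ under every non-negligible conditioning of the prior, reliable detection is possible at every $\lambda>2\mu$ (Result 3). In infinite dimension this gives a necessary condition, with optimal constant, for a gaussian multiplicative chaos to be non-degenerate (Result 4).
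- The formula of [1] is a rigorous bound, and it is wrong at leading order whenever the mutual information is extensive (Result 5).

These statements are information-theoretic. They do not provide efficient algorithms, or the exact limit of the mutual information in dictionary learning.

*Organization:* Section II treats the replicated partition function and Section III treats detection. Section IV is devoted to dictionary learning and Section V to non-gaussian noise. Section VI compares with earlier work. Appendix A states the known facts (A1)–(A6) that we use. Each Result is proved by the derivation preceding it.

*Notations:* $\gamma$ is the standard gaussian measure, $\mathsf N$ the standard normal distribution function, and $G'$ an independent copy of $G$. For $\varphi\ge0$ we write $\|\varphi\|_r=(\int\varphi^r d\gamma)^{1/r}$ and $\|\varphi\|_0=\exp\int\ln\varphi\,d\gamma$. For $\rho\in(0,1)$ we set $\sigma=\sqrt{1-\rho^2}$ and $T_\rho\varphi(y)=\mathbb E\varphi(\rho y+\sigma G')$. Throughout, $u>0$, $p=1+u$ and $p'=p/u$.

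## II. The replicated partition function for an arbitrary prior

### A. The model

Assume $\mathbb E\|S\|^2<\infty$. For a weight $w\ge0$ define
$$\mathcal Z_{\lambda,w}(y):=\int dP(s)\,w(s)\exp\Big(\sqrt\lambda\langle y,s\rangle-\frac\lambda2\|s\|^2\Big).$$
The partition function $\mathcal Z_\lambda:=\mathcal Z_{\lambda,1}$ is the density of $Y$ with respect to $\gamma$. The free entropy and the mutual information are
$$F(\lambda):=\mathbb E\ln\mathcal Z_\lambda(Y),\qquad I(\lambda):=I(S;Y)=\frac\lambda2\mathbb E\|S\|^2-F(\lambda).$$
By (A1), $F$ is convex, $I$ is concave and non-decreasing, and
$$2F'(\lambda)=Q(\lambda):=\mathbb E\|\mathbb E[S\mid Y]\|^2 .$$

The replica trick studies $\mathbb E\mathcal Z_\lambda(Y)^u=\mathbb E\mathcal Z_\lambda(G)^{1+u}$. This moment can be dominated by atypical signals. We therefore optimize over weights $w>0$ such that $\ln w(S)$ is integrable with mean zero:
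$$\Phi_u(\lambda):=\frac1{u(1+u)}\,\inf_w\ \ln\mathbb E\,\mathcal Z_{\lambda,w}(G)^{1+u}. \tag{2}$$

For $u=1$ the noise integrates out, and
$$2\Phi_1(\lambda)=\inf_w\ln\mathbb E\big[w(S)w(S')e^{\lambda\langle S,S'\rangle}\big]=\max_\pi\big\{\lambda\,\mathbb E_\pi\langle S,S'\rangle-I_\pi(S;S')\big\}. \tag{3}$$
In the middle expression $S,S'$ are independent. On the right, $\pi$ ranges over couplings of $P$ with itself. The second equality is (A6) with cost $\lambda\|s-s'\|^2/2$, where the two potentials may be taken equal by concavity. Thus $\ln w$ is the Lagrange multiplier that forces each replica to have law $P$, as the Nishimori identity requires.

Call $P$ *homogeneous* if it is the uniform measure on an orbit of a compact group of orthogonal maps. Then $w=1$ is optimal in (2). Indeed, Jensen's inequality gives
$$\ln\mathcal Z_{\lambda,w}(y)\ge\ln\mathcal Z_\lambda(y)+\mathbb E[\ln w(S)\mid Y=y].$$
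If $y$ has law proportional to $\mathcal Z_\lambda^p\,d\gamma$, a posterior sample has a group-invariant law, which must be $P$. The last term then has mean zero, and a second use of Jensen's inequality concludes.

### B. Lower bound through the innovation process

Let $Y_t=t\sqrt\lambda S+W_t$ for $t\in[0,1]$, where $W$ is a Brownian motion independent of $S$. Let $\mathcal F_t$ be the filtration of this process, and set
$$m_t=\mathbb E[\sqrt\lambda S\mid\mathcal F_t],\qquad B_t=Y_t-\int_0^tm_\tau\,d\tau,\qquad V=\int_0^1m_t\,dt.$$
By (A2), $B$ is an $\mathcal F_t$-Brownian motion. Since $\mathbb E\|m_t\|^2=\lambda Q(t\lambda)$, we have, with $F=F(\lambda)$ and $I=I(\lambda)$,
$$\mathbb E\langle V,\sqrt\lambda S\rangle=\mathbb E\int_0^1\|m_t\|^2dt=2F,\qquad \mathbb E\langle B_1,\sqrt\lambda S\rangle=\lambda\mathbb E\|S\|^2-2F=2I .$$

Fix $\theta>0$ and put $\xi=B_1+p\theta V$. By (A2), $\mathrm{KL}(\mathrm{law}(\xi)\,\|\,\gamma)\le p^2\theta^2F$. The Gibbs variational inequality gives
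$$\frac1p\ln\mathbb E\,\mathcal Z_{\theta^2\lambda,w}(G)^p\ge\mathbb E\ln\mathcal Z_{\theta^2\lambda,w}(\xi)-p\theta^2F .$$

We apply the Gibbs inequality again, now to the integral over $s$. The trial measure is the law of $S$ given $\mathcal F_1$, whose mean divergence from $P$ is $I$. Since $\xi$ is $\mathcal F_1$-measurable and $\mathbb E\ln w(S)=0$,
$$\mathbb E\ln\mathcal Z_{\theta^2\lambda,w}(\xi)\ge\theta\,(2I+2p\theta F)-\theta^2(I+F)-I .$$
Combining the last two displays and dividing by $u$,
$$\Phi_u(\theta^2\lambda)\ge\theta^2F(\lambda)-\frac{(1-\theta)^2}{u}\,I(\lambda). \tag{4}$$
The choice $\theta=1$ gives $\Phi_u\ge F$.

A smaller $\theta$ does strictly better. Let $u\le1$ and $I(\lambda)>0$, and define
$$J:=\lambda F'(\lambda)-F(\lambda)=I(\lambda)-\lambda I'(\lambda)\in[0,I(\lambda)].$$
Apply (4) at the signal-to-noise ratio $\lambda/\theta^2$, with $\theta=1/(1+\varepsilon)$ and $0\le\varepsilon\le1/2$. Convexity of $F$ and concavity of $I$ give
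$$\theta^2F(\lambda/\theta^2)\ge F(\lambda)+(1-\theta^2)J,\qquad I(\lambda/\theta^2)\le I(\lambda)/\theta^2 .$$
Moreover $1-\theta^2\ge\varepsilon$ and $(1-\theta)/\theta=\varepsilon$. Hence $\Phi_u-F\ge\varepsilon J-\varepsilon^2I/u$. The choice $\varepsilon=uJ/(2I)$ yields
$$\Phi_u(\lambda)-F(\lambda)\ge\frac{uJ^2}{4I}. \tag{5}$$

To bound $J$, note that (A1) and the Cauchy–Schwarz inequality give $-\mathrm{mmse}'(\mu)\ge\mathrm{mmse}(\lambda)^2/d$ for $0<\mu\le\lambda$. Therefore
$$J=-\frac12\int_0^\lambda\mu\,\mathrm{mmse}'(\mu)\,d\mu\ge\frac{\lambda^2\,\mathrm{mmse}(\lambda)^2}{4d}=\frac{(I-J)^2}{d},$$
and so
$$J\ge \frac{I^2}{d+2I}. \tag{6}$$

### C. Upper bound through reverse hypercontractivity

Define the free entropy seen by a given signal,
$$h(s):=\mathbb E\ln\mathcal Z_\lambda(\sqrt\lambda s+G).$$
The function $\ln\mathcal Z_\lambda(y)$ lies between an affine function and $\|y\|^2/2$. So $h(S)$ is integrable, with mean $F(\lambda)$.

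Take $\rho^2=1/p$, so that $1-\rho^2=1/p'$. Let $g$ be a function bounded between two positive constants, and let $\psi=T_\rho(g^{p'})$. For fixed $x$, apply (A3) with $q=0$ and $r=1/p'$ to $\varphi=g^{p'}(\rho x+\cdot)$. Since $T_\rho\varphi=\psi(x+\cdot)$,
$$\big(\mathbb E\,g(\rho x+G)\big)^{p'}\le\exp\mathbb E\ln\psi(x+G).$$
Set $x=\sqrt\lambda s$, multiply by $e^{-h(s)}$, and use Jensen's inequality:
$$e^{-h(s)}\big(\mathbb E\,g(\rho\sqrt\lambda s+G)\big)^{p'}\le\mathbb E\,\frac{\psi}{\mathcal Z_\lambda}(\sqrt\lambda s+G).$$

Now integrate against $P$. Because $\mathcal Z_\lambda$ is the density of $Y$, the right side becomes $\int\psi\,d\gamma=\|g\|_{p'}^{p'}$. As $p'>1$, Jensen's inequality gives
$$\int dP(s)\,e^{-h(s)/p'}\,\mathbb E\,g(\rho\sqrt\lambda s+G)\le\|g\|_{p'} .$$
The left side equals $\int g\,\mathcal Z_{\lambda/p,v}\,d\gamma$ with $v=e^{-h/p'}$. By duality, $\|\mathcal Z_{\lambda/p,v}\|_p\le1$. The weight $w=e^{(F(\lambda)-h)/p'}$ is admissible in (2), and it satisfies
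$$\ln\mathbb E\,\mathcal Z_{\lambda/p,w}(G)^p\le uF(\lambda). \tag{7}$$

### D. The replica inequalities

Replace $\lambda$ by $p\lambda$ in (7), and note that
$$F(p\lambda)/p-F(\lambda)=I(\lambda)-I(p\lambda)/p\le uI(\lambda)/p .$$
Together with (4)–(6), this proves the following.

**Result 1 (Replica inequalities).** *For every $d$, every prior with $\mathbb E\|S\|^2<\infty$, and all $\lambda,u>0$,*
$$F(\lambda)\le\Phi_u(\lambda)\le\frac{F((1+u)\lambda)}{1+u}. \tag{8}$$
*If $u\le1$ then, with $I=I(\lambda)$,*
$$\frac{u\,I^3}{4(d+2I)^2}\le\Phi_u(\lambda)-F(\lambda)\le\frac{u}{1+u}\,I. \tag{9}$$

*Remark 1:* The replica trick assumes that $u\to0_+$ commutes with the large size limit. By (9), this always holds for the reweighted moments, on the scale of the mutual information. For homogeneous priors no reweighting is needed.

Next let $q_2(\lambda)=\mathbb E_\pi\langle S,S'\rangle$ for the optimal coupling in (3). Convexity and $F\ge0$ give
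$$F(\lambda)\le\frac\lambda2Q(\lambda),\qquad \frac{\mu-\lambda}2\,Q(\lambda)\le F(\mu)\quad\text{for }\mu>\lambda. \tag{10}$$
Use the coupling that is optimal at $\lambda/4$ as a trial coupling at $\lambda/2$. With (8) and $\Phi_1\ge0$, this gives
$$F(\lambda)\ge2\Phi_1(\lambda/2)\ge\frac\lambda4\,q_2(\lambda/4).$$
In the other direction, $F(2\lambda)\le\Phi_1(2\lambda)\le\lambda q_2(2\lambda)$. Combining these bounds with (8) and (10) gives the next statement.

**Result 2 (Overlap and recovery threshold from two replicas).** *Under the assumptions of Result 1,*
$$\tfrac12\,q_2(\lambda/4)\le Q(\lambda)\le2\,q_2(2\lambda).$$
*For a sequence of such priors, all centered, and any scale $a_N>0$, let*
$$\lambda_c=\sup\{\lambda\ge0:Q_N(\lambda)=o(a_N)\},\qquad\lambda_2=\sup\{\lambda\ge0:\Phi_{1,N}(\lambda)=o(a_N)\}.$$
*Then $\lambda_2\le\lambda_c\le2\lambda_2$.*

For $a_N=\mathbb E\|S\|^2$, the number $\lambda_c$ is the weak recovery threshold.

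### E. Two sanity checks: both bounds are sharp

For a standard gaussian scalar signal, $F=\frac12(\lambda-\ln(1+\lambda))$, and for $u\lambda<1$
$$\ln\mathbb E\mathcal Z_\lambda(G)^{p}=-\tfrac12\big(u\ln(1+\lambda)+\ln(1-u\lambda)\big).$$
So $F$ and $\Phi_u$ both equal $\lambda^2/4+O(\lambda^3)$, and the first inequality in (8) is sharp. For thresholds, $\lambda_c=\lambda_2$ in the spherical spiked Wigner model [3, 5].

Now let $S$ be uniform on $K$ orthogonal vectors of squared norm $n=\ln K$. This prior is homogeneous. The inequality $(\sum_i x_i)^p\ge\sum_i x_i^p$, together with $\Phi_u\ge0$, gives
$$\Phi_u(\lambda)\ge n(\lambda/2-1/p)_+ .$$
Jensen's inequality over the $K-1$ non-planted terms of $\mathcal Z_\lambda(Y)$ gives
$$F(\lambda)\le n(\lambda/2-1)_++O(\sqrt n).$$
So the second inequality in (8) is an equality up to $o(n)$, for all $u$ and $\lambda$. Here $\lambda_2=1$ and $\lambda_c=2$.

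## III. Detection and the second moment method

### A. A bound without moment assumptions

Contiguity does not imply that $F$ stays bounded, so detection needs a separate argument. In this section $P$ is any probability measure on $\mathbb R^d$. Fix $\Lambda\ge1$ and $\delta=\mathsf N(z)\in(0,1)$, and set
$$\mathcal C=\{y:\mathcal Z_\lambda(y)\le\Lambda\},\qquad A=\{s:\mathbb P(\sqrt\lambda s+G\in\mathcal C)\ge\delta\}. \tag{11}$$
Let $L=\mathcal Z_{\rho^2\lambda,\mathbf 1_A}$. Let $Y'=\rho Y+\sigma G'$, which is an observation of $S$ at signal-to-noise ratio $\rho^2\lambda$. For $x>0$ put $\mathcal E=\{L>x\}$ and
$$m(x):=\int_{\mathcal E}L\,d\gamma=\mathbb P(S\in A,\ Y'\in\mathcal E).$$

We estimate $\mathbb P(Y\in\mathcal C,\ Y'\in\mathcal E)$ in two ways. On $\mathcal C$ the law of $Y$ is at most $\Lambda\gamma$, and $T_\rho$ preserves $\gamma$. So this probability is at most
$$\Lambda\gamma(\mathcal E)\le\Lambda\,m(x)/x .$$

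For a lower bound, let $\xi,\xi'$ be standard normal variables with correlation $\rho$, and define $\omega$ on $[0,1]$ by
$$\omega(\mathsf N(-t))=\mathbb P(\xi\le z,\ \xi'\ge t).$$
Then $\omega(0)=0$ and $\omega'(\mathsf N(-t))=\mathsf N((z-\rho t)/\sigma)$, so $\omega$ is convex. Given $S=s$, the noises in $Y$ and $Y'$ are $\rho$-correlated standard gaussians. For $s\in A$, fact (A5) therefore gives
$$\mathbb P(Y\in\mathcal C,\ Y'\in\mathcal E\mid S=s)\ge\omega\big(\mathbb P(Y'\in\mathcal E\mid S=s)\big).$$
By Jensen's inequality, the unconditional probability is at least $\omega(m)\ge\frac m2\,\omega'(\frac m2)$, where $m=m(x)$.

Suppose $m>0$ and write $m/2=\mathsf N(-t)$. Comparing the two estimates,
$$\mathsf N\big((z-\rho t)/\sigma\big)\le2\Lambda/x .$$
For $j\ge0$ take $x_j=2^{j+2}\Lambda$, and define $r_j$ by $\mathsf N(-r_j)=2^{-j-1}$. We obtain
$$m(x_j)\le2\,\mathsf N\big(-(\sigma r_j+z)/\rho\big).$$
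Splitting the range of $L$ at the points $x_j$,
$$\mathbb E L(G)^{1+u}\le\Lambda^u\Big(4^u+2\cdot8^u\sum_{j\ge0}2^{uj}\,\mathsf N\big(-(\sigma r_j+z)/\rho\big)\Big).$$

Since $r_j^2=2j\ln2+O(\ln j)$, the logarithm of the $j$-th term is
$$\Big(u-\frac{\sigma^2}{\rho^2}\Big)j\ln2-\frac{\sigma z}{\rho^2}\sqrt{2j\ln2}+O(\ln j).$$
The series converges if $\rho^2<1/p$. It also converges at the endpoint $\rho^2=1/p$ provided $\delta>1/2$. In both cases
$$\mathbb E\,\mathcal Z_{\rho^2\lambda,\mathbf 1_A}(G)^{1+u}\le C(u,\rho,\delta)\,\Lambda^u, \tag{12}$$
with a constant that does not depend on $d$, $P$ or $\lambda$.

### B. Contiguity and reliable detection

For a sequence of priors $P_N$, define the best conditioned second moment
$$M_N(\mu,\varepsilon):=\inf_{A:\,P_N(A)\ge\varepsilon}\mathbb E\big[\mathbf 1_A(S)\mathbf 1_A(S')\,e^{\mu\langle S,S'\rangle}\big].$$
The expectation inside equals $\mathbb E\,\mathcal Z_{\mu,\mathbf 1_A}(G)^2$. We say that $Y$ is *contiguous* to noise if $\gamma(\mathcal E_N)\to0$ implies $\mathbb P(Y\in\mathcal E_N)\to0$.

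Suppose $Y$ is contiguous to noise. Since $\gamma(\mathcal Z_\lambda>\Lambda)\le1/\Lambda$, the variables $\mathcal Z_\lambda(Y)$ are tight. With $\delta=3/4$, Markov's inequality gives
$$P_N(A^c)\le4\,\mathbb P(\mathcal Z_\lambda(Y)>\Lambda),$$
which is uniformly small for large $\Lambda$. Then (12) applies with $u=1$ and $\rho^2=1/2$.

Suppose instead only that, along a subsequence, the total variation distance between $Y$ and $G$ is at most $1-\eta$. Then $\int\min(1,\mathcal Z_\lambda)\,d\gamma\ge\eta$. For $\Lambda=2/\eta$ it follows that
$$\mathbb P(Y\in\mathcal C)\ge\eta-1/\Lambda=\eta/2 .$$
With $\delta=\eta/4$ we get $P_N(A)\ge\eta/4$, and (12) applies with $u=1$ and any $\rho^2<1/2$.

**Result 3 (Converse to the second moment method).** *Let $P_N$ be arbitrary priors in arbitrary finite dimensions.*

*(a) If $Y$ is contiguous to noise at signal-to-noise ratio $\lambda$, then $\sup_NM_N(\lambda/2,\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$.*

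*(b) If $M_N(\mu,\varepsilon)\to\infty$ for every $\varepsilon\in(0,1)$, then for every $\lambda>2\mu$ some test distinguishes $Y$ from noise with vanishing error.*

*Remark 2:* The classical direction is that $\sup_NM_N(\lambda,\varepsilon)<\infty$ for all $\varepsilon<1$ implies contiguity at $\lambda$, by Cauchy–Schwarz. The factor $2$ cannot be reduced. For the orthogonal prior of Section II E, $M_N(\mu,\varepsilon)\ge\varepsilon K^{\mu-1}$, while $Y$ is contiguous to noise for all $\lambda<2$ because $\mathcal Z_\lambda(Y)$ is tight.

*Remark 3:* For a homogeneous prior the set (11) is group-invariant. Result 3 then holds with the plain second moment $\mathbb E e^{\mu\langle S,S'\rangle}$ in place of $M_N$.

### C. Infinite dimension: gaussian multiplicative chaos

Let $S\sim P$ be a random sequence and $G$ an independent sequence of i.i.d. standard normals. Suppose the law of $S+G$ is absolutely continuous with respect to that of $G$. By [11], this is equivalent to the existence of the associated subcritical gaussian multiplicative chaos.

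Let $\mathcal Z^{(n)}$ be the partition function of the first $n$ coordinates, at $\lambda=1$. Under the law of $G$ it is a positive martingale, so its supremum is almost surely finite. By absolute continuity the same holds at $S+G$. Hence the sets
$$A_k=\big\{s:\mathbb P\big(\sup\nolimits_n\mathcal Z^{(n)}(s+G)\le2^k\big)\ge3/4\big\}$$
increase to a set of full $P$-measure.

For each $n$, the set $A_k$ lies in the cylinder over the set (11) with $\Lambda=2^k$ and $\delta=3/4$. So (12) gives
$$\big\|\mathcal Z^{(n)}_{1/p,\mathbf 1_{A_k}}\big\|_p\le C_p\,2^k .$$
Take $dP'\propto\sum_{k\ge0}4^{-k}\mathbf 1_{A_k}\,dP$ and apply Minkowski's inequality.

**Result 4 (Necessary condition for a non-degenerate chaos).** *If the law of $S+G$ is absolutely continuous with respect to that of $G$, there is a probability measure $P'$ equivalent to $P$ with the following property. For every $p>1$, the partition functions of $P'$ at signal-to-noise ratio $1/p$ are bounded in $L^p$. In particular,*
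$$\sup_n\iint\exp\Big(\frac12\sum_{i\le n}s_is_i'\Big)\,dP'(s)\,dP'(s')<\infty .$$

*Remark 4:* With $1$ in place of $\frac12$, this is Kahane's sufficient $L^2$ condition [10]. The value $1/p$ is optimal. Let $S$ be $\sqrt\lambda$ times the indicator of a uniform ray in the $b$-ary tree. Absolute continuity holds for $\lambda<2\ln b$ [10]. For any $P'$, the $p$-th moment at depth $n$ and signal-to-noise ratio $a$ is at least $\exp\big(n(p-1)(pa\lambda/2-\ln b)\big)$. This diverges if $a>1/p$ and $\lambda$ is close to $2\ln b$.

## IV. Dictionary learning

### A. The model

Let $\beta=1$ for real matrices and $\beta=2$ for complex ones. The Hermitian model of [1] is
$$\mathbf Y=\sqrt{\lambda/N}\,\mathbf X\mathbf X^\dagger+\mathbf Z,$$
where $\mathbf X$ is $N\times M$ and $\mathbf Z$ has density proportional to $\exp(-\frac\beta4\mathrm{Tr}\,\mathbf Z^2)$. This is (1) with $S=\mathbf X\mathbf X^\dagger/\sqrt N$ and inner product $\frac\beta2\mathrm{Tr}\,\mathbf A\mathbf B$. In particular,
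$$\langle S,S'\rangle=\frac{\beta N}2\,\mathrm{Tr}\,\boldsymbol\sigma^2,$$
where $\boldsymbol\sigma$ holds the singular values of $\mathbf X^\dagger\mathbf X'/N$.

The non-symmetric model, with dictionary $\mathbf D$ and coefficients $\mathbf C$, is (1) with $S=\mathbf D\mathbf C^\dagger/\sqrt N$ and inner product $\beta\,\Re\,\mathrm{Tr}\,\mathbf A^\dagger\mathbf B$. In both models all matrix sizes are proportional to $N$, so $d=\Theta(N^2)$.

### B. Validity of the spectral replica formula

The spectral replica ansatz sets
$$\ln\mathbb E\mathcal Z_\lambda(Y)^u=\frac{u(u+1)}2\ln\mathbb E e^{\lambda\langle S,S'\rangle}.$$
For the non-symmetric model, [1] also inserts an average over Haar matrices. For a single pair of replicas this changes nothing, under the rotational invariance assumed there. The variational formulas in Sections V and VI of [1] are thus saddle-point evaluations of
$$I_{\rm SR}(\lambda):=\frac\lambda2\mathbb E\|S\|^2-\frac12\ln\mathbb E e^{\lambda\langle S,S'\rangle}.$$

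For a gaussian $\mathbf X$, the last expectation is infinite at every $\lambda>0$, because the integral over $\mathbf X$ diverges when $\mathbf X'$ is large. We therefore also consider the version that keeps both replicas typical:
$$I_2(\lambda):=\frac\lambda2\mathbb E\|S\|^2-\Phi_1(\lambda)\ \ge\ I_{\rm SR}(\lambda).$$
Its error is $I-I_2=\Phi_1-F$, which (9) controls from both sides.

It remains to see that $I$ is extensive for ordinary priors. Let $\mathbf X$ have i.i.d. entries from a fixed centered law with unit variance and finite fourth moment. Let $\mathbf X_{\rm top}$ consist of its first $\lfloor N/2\rf␣$ rows. For $i>N/2$, the statistic
$$R_{ik}=N^{-1/2}\sum_{j\le N/2}Y_{ij}X_{jk}$$
satisfies $\mathbb E R_{ik}\bar X_{ik}\to\sqrt\lambda/2$ and $\mathbb E|R_{ik}|^2=O(1)$. So $(\mathbf Y,\mathbf X_{\rm top})$ estimates $X_{ik}$ with mean-square error at most $1-c$, for some $c>0$.

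A rate-distortion function is positive below the variance. Hence $I(X_{ik};\mathbf Y,\mathbf X_{\rm top})\ge c'>0$. By independence of the entries,
$$I(\lambda)\ge\sum_{i>N/2}\sum_{k\le M}I(X_{ik};\mathbf Y,\mathbf X_{\rm top})\ge c'MN/2 .$$

**Result 5 (Status of the spectral replica formula).** *Consider either dictionary learning model, with any priors such that $\mathbb E\|S\|^2<\infty$, and let $\lambda>0$.*

*(a) At every size, $I_{\rm SR}(\lambda)\le I_2(\lambda)\le I(\lambda)\le2I_2(\lambda/2)$.*

*(b) At linear rank, $I-I_2=o(N^2)$ if and only if $I=o(N^2)$. Hence $I_{\rm SR}$ can be asymptotically exact only if $I=o(N^2)$.*

*(c) In the Hermitian model with i.i.d. entries as above, $\liminf_N(I-I_2)/N^2>0$.*

*Remark 5:* The check made in [1] has $I=0$, so it falls in the only regime that (b) allows.

## V. Beyond gaussian noise

Let $S\sim P$ take values in any measurable space. Let the finitely many observations $Y_e$ be independent given $S=s$, with densities $\ell_{s,e}\le B$ with respect to null laws $\nu_e$. Write $\nu=\bigotimes_e\nu_e$, and let $\mathcal Z$ be the density of $Y$ with respect to $\nu$.

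Let $T$ be the kernel that resamples each coordinate from $\nu_e$ with probability $1-\rho$, and let $Y'$ be its output. The weighted partition function of $Y'$ is
$$\mathcal Z'_w(y)=\int dP(s)\,w(s)\prod_e\big(1-\rho+\rho\,\ell_{s,e}(y_e)\big).$$
In a sparse stochastic block model, for instance, $T$ multiplies the deviations from the mean connectivity by $\rho$.

Set $\kappa=\rho B/(1-\rho+\rho B)$, and fix $s$ and $e$. The conditional law $\mu'$ of $Y'_e$ is at most $(1-\rho+\rho B)\nu_e$. So the one-coordinate kernel dominates $(1-\kappa)\mu'$. It can therefore be written as a Markov kernel with output law $\mu'$, followed by resampling from $\mu'$ with probability $1-\kappa$. Jensen's inequality for the first step and (A4) for the second give
$$\|T\varphi\|_{L^q(Y\mid S=s)}\ge\|\varphi\|_{L^r(Y'\mid S=s)}\quad\text{if } q<r<1,\ \ 1-r\ge\kappa(1-q).$$

Assume $p\kappa<1$, and define $\mathcal C$ and $A$ as in (11). Take $r=1/p'$, $q=1-1/(p\kappa)$ and $\psi=T(g^{p'})$. The exponent conjugate to $q$ is $1-p\kappa$. For $s\in A$, the reverse Hölder inequality gives
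$$\mathbb E[\mathbf 1_{\mathcal C}(Y)\psi(Y)\mid S=s]\ge\delta^{1/(1-p\kappa)}\,\mathbb E[g(Y')\mid S=s]^{p'} .$$
The $P$-average of the left side is at most $\Lambda\int g^{p'}d\nu$, because $T$ preserves $\nu$. Jensen's inequality and duality, as in Section II C, give (13) below. The estimates of $P_N(A)$ in Section III B did not use gaussianity, and $2\kappa<1$ is equivalent to $\rho<1/(1+B)$.

**Result 6 (Channels with bounded likelihood ratios).** *If $p\kappa<1$, then*
$$\int(\mathcal Z'_{\mathbf 1_A})^{p}\,d\nu\le\big(\Lambda\,\delta^{-1/(1-p\kappa)}\big)^u. \tag{13}$$
*Consider a sequence of such models with fixed $B$ and fixed $\rho<1/(1+B)$, and let $M'_N(\varepsilon)=\inf_{P_N(A)\ge\varepsilon}\int(\mathcal Z'_{\mathbf 1_A})^2d\nu$.*

*(a) If $Y$ is contiguous to $\nu$, then $\sup_NM'_N(\varepsilon)<\infty$ for all $\varepsilon\in(0,1)$.*

*(b) If $M'_N(\varepsilon)\to\infty$ for all $\varepsilon\in(0,1)$, then $Y$ can be distinguished from $\nu$ with vanishing error.*

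## VI. Comparison to previous works, conclusion and open problems

Conditioning the prior to control a second moment is standard [4–6], and conditioning on the noise as well can improve the resulting threshold [6, 7]. Banks et al. [4] found a gap of $\sqrt2$ in signal amplitude between first and second moment bounds in particular models. Results 2 and 3 show that, for every prior, the loss of the conditioned second moment never exceeds this factor. We know of no earlier converse of this generality. For the computational counterpart, which relates the overlap law to low-degree estimators, see [20].

Two ingredients have clear precedents. The case $w=1$, $\theta=1$ of (4) follows from Chen's convexity theorem for gaussian logarithmic moment generating functions [8], and rescaling a control is the idea behind that theorem. Applying reverse hypercontractivity conditionally on the channel input is the method of Liu, van Handel and Verdú for strong converses in coding [9]. Here it is used to turn control of the quenched partition function into control of its higher moments.

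Bounds on mutual information by pairwise distances go back at least to Haussler and Opper [12], and self-couplings with an information cost appear in [13]. The classical pairwise bounds lose constant factors in $I$. Near a threshold, $F$ is a small difference between two large terms, so such bounds do not determine it. The constants in (8) make those terms cancel exactly.

For multiplicative chaos with a general kernel, Shamov [11] obtained polynomial integrability of the kernel under an equivalent measure. To our knowledge the exponential integrability in Result 4 was left open there.

To conclude, the ansatz of [1] identifies the right object up to a factor $2$ in signal-to-noise ratio, once the replicas are kept typical. This holds for every signal with finite second moment in gaussian noise. At linear rank, an exact formula must use more than independent pairs of replicas.

Two problems remain. One is to find the optimal attenuation $\rho$ in Result 6. The other is to characterize the priors for which $\lambda_c=\lambda_2$.

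## Appendix A: Known facts

**(A1)** [14] For $\lambda>0$, $I'(\lambda)=\frac12\mathrm{mmse}(\lambda)$, where $\mathrm{mmse}(\lambda)=\mathbb E\|S-\mathbb E[S\mid Y]\|^2$. Moreover $\mathrm{mmse}'(\lambda)=-\mathbb E\,\mathrm{Tr}[\mathrm{Cov}(S\mid Y)^2]$.

**(A2)** [15] The innovation process $B$ of Section II B is a Brownian motion for the observation filtration. For any progressively measurable drift $v$,
$$\mathrm{KL}\Big(\mathrm{law}\Big(B_1+\int_0^1v_t\,dt\Big)\,\Big\|\,\gamma\Big)\le\frac12\,\mathbb E\int_0^1\|v_t\|^2dt .$$

**(A3)** [16] If $\varphi>0$, $q<r<1$ and $1-r\ge\rho^2(1-q)$, then $\|T_\rho\varphi\|_q\ge\|\varphi\|_r$.

**(A4)** [17] On a product probability space, let $T$ resample each coordinate independently with probability $1-\kappa$. If $\varphi>0$, $q<r<1$ and $1-r\ge\kappa(1-q)$, then $\|T\varphi\|_q\ge\|\varphi\|_r$, with norms taken under the product measure.

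**(A5)** [18] Let $(G_1,G_2)$ be $\rho$-correlated standard gaussian vectors with $\rho\in(0,1)$. Among measurable sets $\mathcal C,\mathcal E$ of given gaussian measures, $\mathbb P(G_1\in\mathcal C,\ G_2\in\mathcal E)$ is minimized by parallel half-spaces with opposite orientations.

**(A6)** [19] For a cost $0\le c\in L^1(P\otimes P)$,
$$\min_\pi\{\mathbb E_\pi c+I_\pi(S;S')\}=\sup_{f,g\in L^1(P)}\Big\{\int(f+g)\,dP-\ln\iint e^{f(s)+g(s')-c(s,s')}\,dP\,dP\Big\},$$
and the minimizing coupling is unique.
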